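# Piecewise-Linear Pairwise Scoring Rules Obey a Dichotomy for Bribery and for Every Standard Type of Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise scoring rule gives a candidate $g(x)$ points for each head-to-head contest in which his or her vote margin is $x$, and elects the candidates with the most points. The Borda, Llull, Copeland$^\alpha$, and simplified Dodgson systems all have this form. Faliszewski, Hemaspaandra, Hemaspaandra, and Rothe classified bribery and control for Copeland$^\alpha$. They asked for dichotomy theorems that cover broad families of election systems, and they left open the complexity of microbribery for $0<\alpha<1$.

We address both questions in the nonunique-winner model. For every nonconstant, nondecreasing, integer-valued $g$ with finitely many linear pieces, we classify all 22 standard control problems, and both bribery problems, as being in P or NP-complete. The answers depend only on whether $g$ is linear and on whether $g$ takes just two values.

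For bounded $g$ we also prove a dichotomy for constructive microbribery. It is in P if $g$ takes two values or $g(1)=\min g$, and it is NP-complete otherwise. In particular, it is NP-complete for Copeland$^\alpha$ for every rational $\alpha$ with $0<\alpha<1$, including $\alpha=1/2$. In contrast, it is in P for every rule in our family whose $g$ is unbounded below, and for every rule in our family when the number of voters is fixed. We do not fully classify microbribery for functions that are bounded below but not above.

## 1 Introduction

### 1.1 Some Historical Remarks: Between Llull and Borda

Two of the oldest ideas in voting theory disagree about whether the size of a majority matters. Llull, in the thirteenth century, compared the candidates in pairs and counted the contests that each one did not lose. Copeland's system does the same with a different treatment of ties. Borda's eighteenth-century system is usually described through ballot positions, but it is equivalent to adding up each candidate's head-to-head margins.

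There is much room between these positions. Tideman's simplification of Dodgson's system adds up only the margins of defeat [Tid87]. One can also cap the margins, count only supermajority victories, or add a bonus for each win. In every case a fixed function $g$ converts margins into points, and the points are summed. We ask how the shape of $g$ determines the difficulty of attacking the election.

### 1.2 Computational Social Choice

The complexity of control was first studied by Bartholdi, Tovey, and Trick [BTT92]. Destructive control was introduced in [HHR07] and bribery in [FHH09]. Our starting point is the work of Faliszewski, Hemaspaandra, Hemaspaandra, and Rothe [FHHR08] on Copeland$^\alpha$, where a win is worth 1 and a tie is worth $\alpha$. They classify bribery and all standard control types for these systems. They close by asking for single theorems that explain, across broad families of systems, what makes control easy or hard.

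Such dichotomies have mostly been obtained for positional scoring rules, one attack at a time. Examples are weighted manipulation [HH07], constructive control by adding voters [HHS14], and constructive bribery and control by deleting voters [HS16]. Control in the Borda system alone was the subject of a sequence of papers, from Russell [Rus07] to Neveling and Rothe [NR21].

A second question in [FHHR08] concerns *microbribery*, in which the briber pays for each flipped entry of a voter's preference table. That paper solves the cases $\alpha\in\{0,1\}$ by network flows and leaves $0<\alpha<1$ open. An earlier preprint [Fal07] had suggested a point-splitting flow gadget for $\alpha=1/2$ and suspected hardness for the other tie values. Microbribery is also studied under the name margin of victory, and it is known to be easy for Borda [DP23].

The closest hardness results concern sports elimination [KP01, KP04], thrown games [RW09], and manipulation by irrational voters [FHS10]. In those problems the tie value $1/2$ is an easy case. As [FHHR08] explains for [KP01], the difficulty in transferring hardness is that a microbriber can cheaply alter every tied contest of a construction.

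### 1.3 Outline of Our Results

We consider nonconstant, nondecreasing functions $g:\mathbb Z\to\mathbb Z$ that are linear far enough to the left and far enough to the right (Definition 2.1). All results are for the nonunique-winner model. Votes are linear orders, except in microbribery, where they are preference tables. Table 1 summarizes the results.

| Attack | Constructive | Destructive |
|---|---|---|
| AC, DC, PC-TE, PC-TP, RPC-TE, RPC-TP | NP-complete | P |
| AC$_{\rm u}$ | P if $g$ is two-valued, else NP-complete | P |
| AV, DV, bribery | NP-complete | P if $g$ is linear, else NP-complete |
| PV-TE, PV-TP | NP-complete | NP-complete |
| Microbribery, $g$ bounded | P if $g$ is two-valued or $g(1)=\min g$, else NP-complete | P |
| Microbribery, $g$ unbounded below | P | P |
| Microbribery, $g$ bounded below only | P if $g(1)=\min g$, else left open | P |

*Table 1: The complexity of attacks on pairwise scoring rules.*

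Thus 13 of the 22 control problems are NP-complete for Borda, 14 for the two-valued rules such as Llull's, and 15 for every other rule in the family. The remaining control problems are in P. In particular, unless P = NP, Borda is the only rule in the family for which destructive bribery is easy. Changing $g$ at a single margin suffices for hardness.

Three ideas do most of the work.

1. If $g$ is not linear, its second difference is nonzero and has finite support. The autocorrelation of this second difference can be realized as a difference of scores, and it tests whether a margin equals a prescribed value. This gives one reduction for all nonlinear rules.
2. Our hardness proof for Copeland microbribery uses a budget that is exhausted by candidates who are forced to give up points. Nothing is left for tampering with other ties.
3. If $g$ is unbounded below, then in an optimal microbribery only a constant number of rivals give up votes to other rivals. Dynamic programming then replaces network flows.

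The candidate-control entries are comparatively easy extensions of [FHHR08]. For constructive AV, DV, and bribery under Borda we quote known results.

We prove the voter-partition entries for Borda directly. To our recollection, destructive PV-TE has been tabulated as easy for Borda, following [Rus07]. Under the standard definition, in which the final round is a fresh election among the survivors, Lemma 4.7 shows that it is NP-hard.

### 1.4 Organization

Section 2 contains definitions and two tools for building elections. Section 3 treats bribery and microbribery. Section 4 treats candidate control and then voter control. Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Elections: Pairwise Scoring Systems

An election $(C,V)$ consists of a finite candidate set and a list of unweighted votes. The *margin* $\mathrm{vs}(u,v)$ is the number of voters who prefer $u$ to $v$ minus the number who prefer $v$ to $u$. All margins have the parity of $|V|$.

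**Definition 2.1.** A *point function* is a nonconstant, nondecreasing function $g:\mathbb Z\to\mathbb Z$ for which there are integers $R\ge1$ and $\lambda^+,\lambda^-\ge0$ such that
$$g(x+2)-g(x)=\lambda^+\quad(x\ge R),\qquad g(x)-g(x-2)=\lambda^-\quad(x\le -R).$$
The system $\mathcal E_g$ elects all candidates $u$ that maximize
$$\mathit{score}(u)=\sum_{v\ne u}g(\mathrm{vs}(u,v)).$$

The function $g$ is fixed and is not part of the input. Adding a constant to $g$, or multiplying it by a positive constant, does not change the system. So Copeland$^{a/b}$ is obtained from the values $0$, $a$, and $b$ at negative, zero, and positive margins. Simplified Dodgson is obtained from $g(x)=\min(x,0)$. We call $g$ *linear* if $g(x+2)-g(x)$ is constant, in which case $\mathcal E_g$ is Borda.

We choose $R$ so large that $g(-R)<g(R)$, and we put
$$\Lambda=\max_x\,(g(x+2)-g(x)).$$
Then $|g(x)-g(x')|\le\Lambda\lceil|x-x'|/2\rceil$. The function $g$ is bounded above exactly when $\lambda^+=0$, and then it is constant on $x\ge R$. The symmetric statement holds for $\lambda^-$.

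### 2.2 Bribery and Control Problems

We use the definitions of [FHHR08]. Every instance names a distinguished candidate. The *constructive* goal is to make that candidate a winner, and the *destructive* goal is to make that candidate a nonwinner.

**Name:** $\mathcal E_g$-bribery.
**Given:** An election, a distinguished candidate, and an integer $k$.
**Question:** Can the goal be reached by replacing at most $k$ votes?

**Name:** $\mathcal E_g$-microbribery.
**Given:** An election whose votes are preference tables (a strict preference for each pair, not necessarily transitive), a distinguished candidate, and an integer $k$.
**Question:** Can the goal be reached by flipping at most $k$ table entries?

There are eleven control actions, and hence 22 control problems.

- **AC, AC$_{\rm u}$:** Add at most $k$ candidates (AC), or any number of candidates (AC$_{\rm u}$), from a given set of spoilers.
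- **DC:** Delete at most $k$ candidates other than the distinguished one.
- **PC, RPC:** Partition $C$ into $C_1$ and $C_2$. The survivors of $(C_1,V)$ then meet all of $C_2$ (PC) or the survivors of $(C_2,V)$ (RPC).
- **AV, DV:** Add at most $k$ voters from a given pool, or delete at most $k$ voters.
- **PV:** Partition $V$ into $V_1$ and $V_2$. The survivors of $(C,V_1)$ then meet those of $(C,V_2)$.

Each partition action has two variants. Under TP all winners of a subelection survive, and under TE only a unique winner does. Parts may be empty. The final round is an $\mathcal E_g$ election with all the voters.

All these problems are in NP, so our completeness proofs show only hardness.

### 2.3 NP-Complete Problems and Known Results

We reduce from the following NP-complete problems.

- **Vertex cover** [GJ79].
- **$(q+1)$-dimensional matching**, for fixed $q\ge2$. Given disjoint $N$-element sets $X_0,\dots,X_q$ and a set of tuples in $X_0\times\dots\times X_q$, are there $N$ pairwise disjoint tuples? The case $q=2$ is in [GJ79], and larger $q$ follow by repeating a coordinate.
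- **Satisfiability** with at most three literals per clause and at most two occurrences of each literal [Tov84].
- **RX3C** [Gon85]. Given a set $B$ of $3k$ elements and $3k$ three-element subsets, with every element in exactly three of them, do some $k$ subsets cover $B$? Such a cover is necessarily exact. By taking disjoint copies of the instance, we may assume that $k$ is even and exceeds any given constant.

We quote two results. Both are for the nonunique-winner model and votes that are linear orders.

**Fact A** [FHHR08, Theorem 4.1]. For every rational $\alpha\in[0,1]$, constructive control of Copeland$^\alpha$ by each of AC, DC, PC-TE, PC-TP, RPC-TE, and RPC-TP is NP-hard.

**Fact B** (see [BFH+08, HHS14, HS16]). For Borda, constructive bribery and constructive control by AV and by DV are NP-hard.

### 2.4 Constructing Instances of Elections

**Lemma 2.2** [McG53, Deb87]. *Every antisymmetric assignment of integer margins, all of the same parity, is realized by a list of linear orders. The list can be computed in time polynomial in the number of candidates and the largest margin.*

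We therefore often specify only the margins. The next lemma is a variant of the padding construction in [FHHR08].

**Lemma 2.3.** *Suppose $g(-M)=0$ and $g(M)=H>0$. Let margins be given on a set $D$ of candidates, each with the parity of $M$ and of absolute value at most $M$. For $v\in D$, let $e_v$ be an integer congruent modulo $H$ to the score of $v$ within $D$. Let $Y\ge0$ be an integer.*

*Then we can add padding candidates, with all new margins equal to $\pm M$, and find $T\ge Y$ such that each $v\in D$ has score $T+e_v$ and each padding candidate has score at most $T-Y$. The construction is polynomial in $|D|$, $M$, $Y$, and $\max_v|e_v|$.*

**Proof.** Put $N=|D|+Y+\max_v|e_v|$ and $T=3NH$. Take $4N+1$ padding candidates in a cycle, each defeating the next $2N$.

If $v$ has score $s_v$ within $D$, let $v$ defeat exactly $3N+(e_v-s_v)/H$ padding candidates and lose to the rest. This number lies between $2N$ and $4N$, and it gives $v$ the required score. A padding candidate scores at most $(2N+|D|)H\le T-Y$. ∎

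## 3 Bribery

### 3.1 Resistance to Bribery

**Theorem 3.1.** *For every point function $g$, constructive $\mathcal E_g$-bribery is NP-complete. Destructive $\mathcal E_g$-bribery is in P if $g$ is linear, and it is NP-complete otherwise.*

We prove Theorem 3.1 by means of two lemmas, which we will use again for voter control. The first builds an equality test from an arbitrary nonlinearity.

**Lemma 3.2.** *Let $g$ be a point function that is not linear. Then there are even nonnegative integers $a_1,a'_1,\dots,a_t,a'_t$ and an $x^*\in\{-R-3,-R-4\}$ such that*
$$\Phi(x)=\sum_{i=1}^t\bigl(g(x+a_i)-g(x+a'_i)\bigr)$$
*has a maximum $\mu>0$. The maximum is attained at $x^*$, and at no more than one integer of each parity.*

**Proof.** Let $\varphi(x)=g(x+2)-2g(x)+g(x-2)$. This function is not identically zero, and it vanishes outside $[-R-1,R+1]$. Choose a parity class $\Pi$ that maximizes $\mu=\sum_{j\in\Pi}\varphi(j)^2$. Take $x^*\in\Pi\cap\{-R-3,-R-4\}$, and define
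$$\Phi(x)=\sum_{j\in\Pi}\varphi(j)\,\varphi(j+x-x^*).$$
If $j\in\Pi$ and $\varphi(j)\neq0$, then $j-x^*$ is even and at least 2. So $\pm\varphi(j+x-x^*)$ is a sum of two differences of the required form, and $\Phi$ has the required form.

Clearly $\Phi(x^*)=\mu$. By the choice of $\Pi$,
$$0\le\sum_{j\in\Pi}\bigl(\varphi(j)-\varphi(j+x-x^*)\bigr)^2\le2\mu-2\Phi(x).$$
Hence $\Phi(x)\le\mu$, and equality forces $\varphi(j+x-x^*)=\varphi(j)$ for all $j\in\Pi$. If equality held at two integers of the same parity, then $\varphi$ would be periodic and not identically zero on a parity class. This contradicts its finite support. ∎

**Lemma 3.3.** *Let $g$ be a point function that is not linear. Given an RX3C instance with $k$ even and $k\ge3R+16$, and given $\kappa\in\{0,k\}$, we can construct in polynomial time an election $(C,V)$ with two special candidates $p$ and $c$ and with a designated voter for each subset, such that (a)–(d) below hold.*

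*For $D\subseteq V$, let $F(D)$ be the value of $\mathit{score}(c)-\mathit{score}(p)$ after deleting $D$ and adding $\kappa$ votes that rank $c$ first and $p$ last.*

- *(a) In every election on $C$ whose margins differ from those of $(C,V)$ by at most $4k$, both $p$ and $c$ outscore all other candidates.*
- *(b) If $D$ consists of the voters of an exact cover, then $F(D)>0$.*
- *(c) If there is no exact cover, then $F(D)<0$ whenever $|D|\le2k$.*
- *(d) We have $|V|\ge8k$, and all margins of $p$ are at least $R$. In every partition of $V$ into two parts, some part also has all margins of $p$ at least $R$.*

**Proof.** Take $\Phi$, $\mu$, and $x^*$ from Lemma 3.2.

*Parameters.* Put $U=(3k+1)\mu$. For an even number $L$, write $\beta(z)=g(z+L)-g(z-L)$ and $\beta^*=\beta(x^*)$. We choose $L$ such that
$$\beta^*\ge1\quad\text{and}\quad\beta(z)\ge\Bigl(1-\frac1{4U}\Bigr)\beta^*\quad\text{whenever }|z|\le3k.\tag{1}$$
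If $g$ is bounded, any $L\ge R+3k$ makes $\beta$ a positive constant on this range. Otherwise $\beta^*$ grows linearly with $L$, while $|\beta(z)-\beta^*|\le4k\Lambda$. So some $L=O(k^2)$ works. Put
$$J=16k\Lambda+1,\qquad A=2J\beta^*,\qquad Q=(2U-1)J.$$

We also choose an even $M\ge R+5k$, with $M=O(k)$, such that
$$g(M-5k)-g(5k-M)>g(M+5k)-g(M-5k).\tag{2}$$
This is possible. The right side equals $5k\lambda^+$. The left side is positive, and it grows linearly with $M$ if $\lambda^+>0$.

*Candidates.* Besides $p$ and $c$, there are:

- $A$ *test* candidates of type $(e,i)$, for each $e\in B\cup\{0\}$ and each $i\le t$, where $0$ is a new symbol;
- $Q$ *ballast* candidates;
- $2N+1$ *padding* candidates, with $N$ chosen below.

*Voters.* Every voter is labeled *upper* or *lower*. For a list $W$ of voters, let $z(W)$ be the number of upper voters in $W$ minus the number of lower voters.

For each subset $S$ there is an upper voter who ranks first the test candidates of the three elements of $S$, then $p$, then $c$, and then everyone else. There are also $2k-x^*$ lower voters whose lists end with $c>p$. For these initial voters, $z$ has the value
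$$z_0=k+x^*,\qquad\text{and}\qquad 2R+12\le z_0\le k.$$

We next add pairs of voters of the following kinds. Here $X$ lists the remaining candidates and $\overleftarrow X$ lists them in reverse. Each pair changes only the stated margins, and it does not change $z$.

| Upper voter | Lower voter | Effect |
|---|---|---|
| $p>c>u>v>X$ | $\overleftarrow X>u>v>c>p$ | $\mathrm{vs}(u,v)$ rises by 2 |
| $p>c>u>X$ | $\overleftarrow X>c>p>u$ | $\mathrm{vs}(p,u)$ and $\mathrm{vs}(c,u)$ rise by 2 |
| $p>c>u>X$ | $\overleftarrow X>c>u>p$ | $\mathrm{vs}(c,u)$ rises by 2 |
| $p>u>c>X$ | $\overleftarrow X>u>c>p$ | $\mathrm{vs}(c,u)$ falls by 2 |

We use such pairs to obtain the following margins.

| $u$ | $\mathrm{vs}(c,u)$ | $\mathrm{vs}(p,u)$ |
|---|---|---|
| type $(e,i)$, $e\in B$ | $z_0-2+a_i-\kappa$ | $z_0-2+a'_i+\kappa$ |
| type $(0,i)$ | $z_0+a_i-\kappa$ | $z_0+a'_i+\kappa$ |
| ballast | $z_0-L-\kappa$ | $z_0+L+\kappa$ |
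| padding | $z_0+M-\kappa$ | $z_0+M+\kappa$ |

All required changes are even. The initial value of $\mathrm{vs}(p,u)$ is $z_0-6$ in the first row and $z_0$ in the others, so it never has to fall.

Using pairs of the first kind, we also let each padding candidate defeat $N$ other padding candidates and all test and ballast candidates, always by the margin $z_0+M$. This completes $V$.

*Proof of (a).* Let $\gamma=g(M-5k)$. From contests against padding candidates, each of $p$ and $c$ gets at least $(2N+1)\gamma$ points. By (2), a padding candidate gets at most $N(2\gamma-1)$ points from such contests, and a test or ballast candidate gets at most $(2N+1)(\gamma-1)$.

The contribution of a candidate's remaining contests is bounded in absolute value by a polynomial in $k$ that does not depend on $N$. So (a) holds for a polynomially large $N$.

*Proof of (b) and (c).* Let $|D|\le2k$ and $z=z(V-D)$, so that $|z|\le3k$. Let $j_e$ be the number of subsets that contain $e$ and whose voters lie in $D$. Put $x_0=z$, and put $x_e=z+2(j_e-1)$ for $e\in B$.

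Suppose first that $D$ contains no voter from the added pairs. In the election that defines $F(D)$, the margins of $c$ and of $p$ are then, respectively:

- $x_e+a_i$ and $x_e+a'_i$ against type $(e,i)$;
- $z-L$ and $z+L$ against ballast;
- $z+M$ and $z+M$ against padding.

Each deleted voter from an added pair causes a deviation of 2 in at most two of these margins. Altogether this changes $F(D)$ by at most $4k\Lambda$. The contest between $p$ and $c$ has margin $z-\kappa$ and contributes at most $4k\Lambda$ in absolute value. Therefore
$$\Bigl|F(D)-\Bigl(A\sum_{e\in B\cup\{0\}}\Phi(x_e)-Q\beta(z)\Bigr)\Bigr|\le8k\Lambda<\frac{J\beta^*}2.\tag{3}$$

If $D$ is an exact cover, every $x_e$ equals $x^*$. The main term in (3) is then $AU-Q\beta^*=J\beta^*$, which proves (b).

Now suppose that there is no exact cover. Then $j_e\ne1$ for some $e\in B$. So $x_e$ and $x_0$ are distinct integers of the same parity, and Lemma 3.2 gives $\sum_e\Phi(x_e)\le U-1$. By (1), the main term is at most
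$$J\beta^*\Bigl(2U-2-(2U-1)\Bigl(1-\frac1{4U}\Bigr)\Bigr)\le-\frac{J\beta^*}2.$$
This proves (c).

*Proof of (d).* There are at least $5k$ initial voters, and at least $M\ge5k$ voters in added pairs. All margins of $p$ are at least $z_0-2\ge R$.

In any partition, some part $W$ has $z(W)\ge z_0/2\ge R+6$. Each candidate is ranked above $p$ by at most three upper voters. So all margins of $p$ in $W$ are at least $z(W)-6\ge R$. ∎

**Proof of Theorem 3.1.** Suppose $g$ is not linear. Apply Lemma 3.3 with $\kappa=k$, and allow $k$ bribes. By (a), only $p$ and $c$ can win after a bribery.

If there is an exact cover, bribe its voters to rank $c$ first and $p$ last. By (b), $c$ becomes the unique winner.

Suppose there is no exact cover, and consider any bribery. Extend the bribed set to exactly $k$ voters. In each of their votes, move $c$ to the top and $p$ to the bottom. Since $g$ is nondecreasing, this does not decrease $\mathit{score}(c)-\mathit{score}(p)$. By (c), the resulting difference is negative. So $p$ was the unique winner after the original bribery.

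Taking $c$ as the distinguished candidate proves constructive hardness, and taking $p$ proves destructive hardness.

Now suppose $g$ is linear. Constructive hardness is Fact B. For the destructive problem with distinguished candidate $p$, try each other candidate $c$. The difference $\mathit{score}(c)-\mathit{score}(p)$ is a sum of contributions from individual voters. It is maximized by bribing the voters with the smallest contributions to rank $c$ first and $p$ last. ∎

### 3.2 Vulnerability to Microbribery for Irrational Voters

**Theorem 3.4.** *Let $g$ be a point function.*

1. *Destructive $\mathcal E_g$-microbribery is in P.*
2. *Constructive $\mathcal E_g$-microbribery is in P if $g$ is unbounded below, if $g(1)=\min g$, or if $g$ takes only two values. For every $g$, it is in P for each fixed number of voters.*
3. *If $g$ is bounded, takes at least three values, and has $g(1)>\min g$, then constructive $\mathcal E_g$-microbribery is NP-complete.*

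**Corollary 3.5.** *For every rational $\alpha$ with $0<\alpha<1$, constructive microbribery for Copeland$^\alpha$ is NP-complete in the nonunique-winner model.*

We prove parts 1 and 2 of Theorem 3.4 here and part 3 in Section 3.3.

Let there be $n$ voters and $m$ candidates. Let $p$ be the distinguished candidate, and call the other candidates *rivals*. Each margin can be moved independently to any value in $[-n,n]$ of the correct parity, at a cost of half the change. We describe a microbribery by its new margins. If $\mathrm{vs}(u,v)$ decreases, we say that $u$ *concedes* to $v$, and we charge those flips to $u$. All scores are integers of absolute value $O(mn+m)$.

For part 1, fix a rival $c$. The difference $\mathit{score}(c)-\mathit{score}(p)$ is a sum of separate terms, one for each contest involving $p$ or $c$. We maximize it by dynamic programming over these contests and the budget spent, and we accept if the maximum is positive for some $c$.

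Part 2 follows from the next two lemmas.

**Lemma 3.6.** *Constructive microbribery is in P if $\lambda^->0$, and also if $n$ is fixed.*

**Proof.** We first find a constant $K$ with the following property. In every election, at most $K$ flips in favor of $p$ either raise the score of $p$ by at least $\Lambda$, or bring it to the largest possible value $(m-1)g(n)$.

If the score is not yet the largest possible, then $p$ has a margin $x$ with $g(x)<g(n)$. At most $n$ flips in this contest gain a point. So $K=n\Lambda$ works when $n$ is fixed.

Suppose instead that $\lambda^->0$. If $x\le-R-2$, a single flip gains a point. Otherwise, at most $R+2$ flips bring the margin either to $n$ or beyond $R+2$. This also gains a point: in the latter case, either the last flip gains $\lambda^+>0$, or $g$ has reached its maximum. So $K=(R+2)\Lambda$ works.

Call a rival *active* if it concedes to another rival. We claim that a successful microbribery of minimum cost has at most $K$ active rivals.

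Suppose it has more. For each active rival, undo one flip that it conceded to another rival. This saves more than $K$ flips, leaves the score of $p$ unchanged, and raises each rival's score by at most $\Lambda$. Now make at most $K$ flips in favor of $p$, as above. These raise no rival's score, so $p$ is again a winner. This contradicts minimality.

The algorithm tries all sets $S$ of at most $K$ rivals, all new margins within $S\cup\{p\}$, and all final scores $T$ of $p$. Contests between two rivals outside $S$ are left unchanged.

It then processes the rivals $v\notin S$ one at a time. For each, it chooses the margins of $v$ against $S\cup\{p\}$, subject to $v$ scoring at most $T$. A dynamic program stores the least cost of each vector of points accumulated by the members of $S\cup\{p\}$. These vectors have at most $K+1$ coordinates, so there are polynomially many of them.

We accept if, within the budget, $p$ can end with score $T$ and each member of $S$ with score at most $T$. ∎

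**Lemma 3.7.** *Constructive microbribery is in P if $g(1)=\min g$ or if $g$ takes only two values.*

**Proof.** Normalize so that $\min g=0$, and let $\pi=n\bmod2$. We try every final score $T$ of $p$.

Suppose first that $g(\pi)=0$. A rival gains nothing by conceding to another rival below the margin $\pi$, since it already receives no points there. A concession that ends at a margin of at least $\pi$ gives the opponent no points. So we may assume that each concession between rivals affects only the score of the conceder.

For each rival $v$ and each new value of $\mathrm{vs}(p,v)$, a knapsack dynamic program finds the cheapest way to bring the score of $v$ down to at most $T$. A second knapsack dynamic program chooses one value for each rival so that $p$ receives $T$ points at least total cost.

Suppose now that $g(\pi)>0$. Then $g$ is two-valued, and we may take its values to be 0 and 1. In every contest some side has a margin of at least $\pi$, so at most one side receives zero points.

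Assign each contest to the side that is to receive zero points, or to nobody. Each attainable assignment of a contest has an easily computed cost. We need exactly $m-1-T$ contests assigned to $p$, and at least that many assigned to each rival. This is a min-cost flow problem with lower bounds, in the spirit of the Llull algorithm of [FHHR08]. ∎

### 3.3 Resistance to Microbribery for Irrational Voters

We now prove part 3 of Theorem 3.4. Normalize so that $\min g=0$, and let $H=\max g$.

There is a $\pi\in\{0,1\}$ such that $g(\pi)>0$ and $g$ takes a value strictly between 0 and $H$ on the parity class of $\pi$. Indeed, if $g(0)>0$, we can take the parity of any margin with such a value. If $g(0)=0$, the hypotheses give $0<g(1)<H$, and we take $\pi=1$. All margins in this section have the parity of $\pi$.

Let $x_0$ be the largest such margin with $g(x_0)=0$, and put $G=g(-x_0)$. Then $x_0\ge-R-1$ and $G\ge g(\pi)>0$. Whenever one side of a contest receives no points, the other receives at least $G$.

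Our reductions use a budget $k$ and a price $P>2R$, together with the following notions.

- A *locked* contest has margin $\pm M$, where $M\ge R+2k$ is at least as large as every other margin. Its points cannot be changed within the budget. Every contest that we do not mention is locked. This includes all contests of $p$.
- The score of $p$ is $T$. A candidate with score $T+e$ has *excess* $e$, and a candidate with score $T-e$ has *slack* $e$. By Lemma 2.3, we can prescribe any excess or slack that is consistent, modulo $H$, with the candidate's unlocked contests.
- A *heavy* contest of $u$ over $v$ has $\mathrm{vs}(u,v)=x_0+2P$, so it gives $H$ points to $u$ and none to $v$. To *open* it, that is, to change its points at all, $u$ must concede at least $P-R$ flips. To *empty* it, that is, to lose all $H$ points, $u$ must concede at least $P$ flips. Exactly $P$ flips empty it and give $v$ exactly $G$ points.

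We distinguish the cases $G=H$ and $G<H$. The first includes Copeland$^\alpha$. Its pattern, with variables as large jobs and clauses as small jobs, comes from hardness proofs in scheduling [LST90, EKS08].

**Lemma 3.8.** *If $G=H$, then constructive microbribery is NP-hard.*

**Proof.** Let $y$ be the largest margin with $g(y)<H$. Put
$$d=g(y),\qquad \sigma=H-d,\qquad b=g(-y).$$
Then $0<\sigma<H$. Also $b>0$, since $b=0$ would imply $d\ge G=H$.

A *light* contest of $u$ against $v$ has $\mathrm{vs}(v,u)=y$. It gives $b$ points to $u$ and $d$ points to $v$. Any concession by $u$ in this contest raises the score of $v$ by exactly $\sigma$.

Consider a candidate with an unlimited supply of light contests. Let $P_1$ be the least number of flips by which it can lose at least $b$ points. Among all ways of doing so with $P_1$ flips, let $q$ be the least number of contests changed. Fix $t\ge q+2$ with $t\equiv1\pmod H$, and let $P=2R+1$. All these numbers are constants.

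We reduce from the satisfiability problem of Section 2.3. The candidates other than $p$ are as follows.

- Each literal has a candidate with slack $\max(H,2\sigma)$.
- Each variable has a candidate with excess $H$, who has heavy contests over its two literals.
- Each clause has a candidate with excess $b$, who has $t$ light contests. There is one against each of its literals, and there are $q-1$ against private candidates with slack $\sigma$. The rest are against private candidates with slack 0.

The excesses are consistent modulo $H$, because $tb\equiv b$. Each prescribed slack is congruent to a multiple of $d$. To make the slacks consistent, we give each of the candidates concerned up to $H-1$ further contests with margin $y$, against new candidates whose scores we set to at most $T$.

The budget is $P$ for each variable plus $P_1$ for each clause.

Suppose the formula has a satisfying assignment. Each variable empties its contest over the false literal. Each clause loses at least $b$ points with $P_1$ flips, using its $q-1$ private opponents with slack $\sigma$ and one true literal. A false literal gains $H$ points, and a true literal gains at most $2\sigma$. So no score exceeds $T$.

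Conversely, consider a successful microbribery within the budget. Each clause must concede at least $P_1$ flips. Each variable must either empty one heavy contest or open both, and the latter costs at least $2(P-R)>P$. These lower bounds add up to the entire budget. Hence each variable empties one contest, each clause concedes exactly $P_1$ flips, and *no other candidate concedes anything*.

Each clause therefore changes at least $q$ contests, none of them against a candidate with slack 0. So it gives $\sigma$ points to one of its literals. That literal cannot also receive $H$ points from its variable, because $H+\sigma>\max(H,2\sigma)$. Making false exactly the literals that receive points from their variables satisfies the formula. ∎

**Lemma 3.9.** *If $G<H$, then constructive microbribery is NP-hard.*

**Proof.** Let $q=\lceil H/G\rceil\ge2$. We reduce from $(q+1)$-dimensional matching. The candidates other than $p$ are as follows.

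- Each element of $X_1\cup\dots\cup X_q$, called a *client*, has excess $H$. It has a heavy contest over every tuple that contains it.
- Each tuple has slack $qG-H$, which lies in $[0,G)$. It has a heavy contest over its element of $X_0$.
- Each element of $X_0$ has slack $G$.

The slacks are congruent to multiples of $G$. To make them consistent, we give each tuple and each element of $X_0$ up to $H-1$ contests with margin $-x_0$, against private candidates with slack 0. Such a private candidate holds points only in locked contests, and any concession to it raises its score. So a successful microbribery makes no such concession.

Choose $P>((q+1)N+1)R$, and let the budget be $(q+1)NP$. Then at most $(q+1)N$ heavy contests can be opened.

Suppose there is a perfect matching. Each client empties its contest over its matched tuple, and each matched tuple empties its own heavy contest. This uses exactly the budget and leaves all scores at most $T$.

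Conversely, consider a successful microbribery within the budget. Every client opens a contest. Suppose that $j$ clients open more than one. Then at most $N-j$ tuples open theirs. Each of the other $qN-j$ clients must empty its one opened contest, and so gives at least $G$ points to a tuple.

A tuple that does not open its contest can accept no such client. A tuple that does can accept at most $q$, since its slack plus $H$ equals $qG$. Thus $qN-j\le q(N-j)$, which forces $j=0$.

It follows that exactly $N$ tuples open their contests, and each accepts all $q$ of its clients. These tuples are disjoint on $X_1,\dots,X_q$. Each of them must lose all $H$ points of its heavy contest, and so gives at least $G$ points to its element of $X_0$. That element has slack $G$ and cannot lose points. Hence the tuples are also disjoint on $X_0$, and they form a perfect matching. ∎

This completes the proof of Theorem 3.4.

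## 4 Control

**Theorem 4.1.** *Let $g$ be a point function. The following hold for $\mathcal E_g$ in the nonunique-winner model.*

1. *All seven destructive candidate-control problems are in P.*
2. *Constructive control by AC$_{\rm u}$ is in P if $g$ takes only two values, and it is NP-complete otherwise. The other six constructive candidate-control problems are NP-complete.*
3. *Destructive control by AV and by DV is in P if $g$ is linear, and it is NP-complete otherwise. The other six voter-control problems are NP-complete.*

Lemmas 4.2–4.4 prove the first two parts, and Lemmas 4.5–4.7 prove the third.

### 4.1 Candidate Control

#### 4.1.1 Destructive Candidate Control

The algorithms of [FHHR08] for Copeland$^\alpha$ need only the additivity of scores, so they extend to our family.

**Lemma 4.2.** *All destructive candidate-control problems for $\mathcal E_g$ are in P.*

**Proof.** Let $p$ be the distinguished candidate. In any election that contains $p$ and $c$, the difference $\mathit{score}(c)-\mathit{score}(p)$ equals
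$$g(\mathrm{vs}(c,p))-g(\mathrm{vs}(p,c))+\sum_{v\ne p,c}\bigl(g(\mathrm{vs}(c,v))-g(\mathrm{vs}(p,v))\bigr).$$
Try each $c$, and add $c$ first if it is a spoiler. Then maximize the difference by greedily adding the largest positive terms, or deleting the most negative terms. This solves AC, AC$_{\rm u}$, and DC.

Under TP, destructive partition control is possible exactly when $p$ is a nonwinner on some candidate subset that contains $p$. Under TE, it is possible exactly when $p$ is not the unique winner on some such subset. For sufficiency, take that subset as $C_1$. For necessity, consider the round in which $p$ drops out. Both conditions are decided by the greedy procedure with unlimited deletions. ∎

#### 4.1.2 Constructive Candidate Control

**Lemma 4.3.** *Constructive control of $\mathcal E_g$ by each of AC, DC, PC-TE, PC-TP, RPC-TE, and RPC-TP is NP-hard.*

**Proof.** Fix an even $M\ge R$, and put
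$$\alpha=\frac{g(0)-g(-M)}{g(M)-g(-M)}\in[0,1].$$
Given a Copeland$^\alpha$ instance, use Lemma 2.2 to replace each positive margin by $M$ and each negative margin by $-M$, keeping the ties. On every candidate subset, the new $\mathcal E_g$ scores are an increasing affine function of the old Copeland$^\alpha$ scores. So all subelections have the same winners as before, and Fact A applies. ∎

**Lemma 4.4.** *Constructive control of $\mathcal E_g$ by AC$_{\rm u}$ is in P if $g$ takes only two values, and it is NP-hard otherwise.*

**Proof.** Both arguments adapt those in [FHHR08]. Let $p$ be the distinguished candidate.

Suppose the values of $g$ are 0 and 1. Removing a spoiler from whom $p$ gets no point never hurts $p$, so we discard all such spoilers. Adding one of the remaining spoilers never increases the lead over $p$ of any candidate who is already present.

Start with all remaining spoilers, and repeatedly remove a spoiler who outscores $p$. If some set $S$ of remaining spoilers is a solution, then by induction no member of $S$ is ever removed. So the final set contains $S$, and no registered candidate outscores $p$. No remaining spoiler does either. It therefore suffices to test the final set.

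Now suppose $g$ takes at least three values. Choose $y$ and $M\ge|y|$ of the same parity such that, after normalization,
$$0=g(-M)<d=g(y)<H=g(M).$$
We reduce from vertex cover, with $n$ vertices and bound $k\ge1$. The registered candidates are $p$, a candidate $r$, one candidate for each edge, and $k$ helpers. Candidate $r$ has margin $y$ against every helper, and each edge has margin $y$ against the first helper. All other margins are $\pm M$.

By Lemma 2.3, we can add padding so that:

- $p$ has score $T$;
- each edge has score $T+d$;
- $r$ has score $T-k(H-d)$;
- each helper and padding candidate has score at most $T-nH$;
- $T$ is at least $H$ times the sum of $n$ and the number of nonpadding candidates.

The spoilers are the vertices. Candidate $p$ has margin $y$ against each spoiler. An edge has margin $-M$ against its endpoints and margin $y$ against the other spoilers. All other registered candidates have margin $M$ against every spoiler. Margins between spoilers are $\pm M$.

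After a set $S$ is added, $p$ has score $T+|S|d$. No spoiler, helper, or padding candidate exceeds $T$. Candidate $r$ does not outscore $p$ exactly when $|S|\le k$. An edge does not outscore $p$ exactly when it has an endpoint in $S$. So $p$ wins exactly when $S$ is a vertex cover of size at most $k$. ∎

### 4.2 Voter Control

**Lemma 4.5.** *Constructive control of $\mathcal E_g$ by AV and by DV is NP-hard. The destructive versions are in P if $g$ is linear, and they are NP-hard otherwise.*

**Proof.** Suppose $g$ is not linear. Apply Lemma 3.3 with $\kappa=0$, and allow $k$ deletions. If there is an exact cover, deleting its voters makes $c$ the unique winner. Otherwise $p$ is the unique winner after every permitted deletion. This proves both claims for DV.

For AV, take the same registered voters, and let the pool consist of the reversals of the subset voters. Adding the reversal of a vote has the same effect on all margins as deleting that vote.

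Suppose $g$ is linear. The constructive claims are Fact B. For the destructive problems, try each rival. Its lead over the distinguished candidate is a sum over voters, so it can be maximized greedily. ∎

For partition of voters we give two reductions from RX3C, one for $\lambda^+=0$ and one for $\lambda^+>0$. Each has the following property under both TE and TP, which proves all four PV problems NP-hard.

> $(*)$ If there is an exact cover, some partition makes $c$ the unique final winner. If there is none, every partition makes $p$ the unique final winner.

The first reduction adds an extra candidate $s$ in order to pass from deletion to partition, as is done for Copeland in [FHHR08].

**Lemma 4.6.** *If $\lambda^+=0$, all four PV problems for $\mathcal E_g$ are NP-hard.*

**Proof.** Here $g(x)=\max g>g(-x)$ for all $x\ge R$. So a candidate whose margins are all at least $R$ is the unique winner.

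Since $g$ is not linear, Lemma 3.3 with $\kappa=0$ gives an election $(C,V)$. Add a candidate $s$, ranked last by all voters in $V$. Add $k+R$ *new* voters with the preference $s>p>\dots>c$. In the full election all margins of $p$ are at least $R$. So $p$ uniquely wins every final round that $p$ reaches.

Call a part *nearly full* if it omits at most $2k$ voters of $V$. In such a part, the margins within $C$ differ from those of $(C,V)$ by at most $4k$. All members of $C$ have the same margin against $s$, and it is at least $4k$. All margins of $p$ are at least $-4k$, so comparing contest by contest shows that $p$ outscores $s$. By Lemma 3.3(a), only $p$ and $c$ can win a nearly full part.

Suppose there is an exact cover. Let $V_2$ consist of its $k$ voters and all new voters. All margins of $s$ in $V_2$ equal $R$, so $s$ is the unique winner there. By Lemma 3.3(b), $c$ is the unique winner of $V_1$. In the final round $c$ has margin at least $R$ against $s$ and is the unique winner.

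Suppose there is no exact cover, and consider any partition. By Lemma 3.3(d), we may assume that the voters of $V\cap V_2$ give $p$ a margin of at least $R$ against every other member of $C$. New voters only increase these margins.

If $|V\cap V_2|\ge k+2R$, then $p$ also has margin at least $R$ against $s$ in $V_2$, and so uniquely wins $V_2$. Otherwise $V_1$ is nearly full. By Lemma 3.3(c), $p$ outscores $c$ among the voters of $V\cap V_1$. The new voters rank $p$ first and $c$ last within $C$, so they cannot reduce this lead. Hence $p$ uniquely wins $V_1$.

In either case $p$ reaches the final round, which proves $(*)$. ∎

When $\lambda^+>0$, the nonlinearity of $g$ is not needed. The final round supplies the hardness, and so the next lemma also covers Borda.

**Lemma 4.7.** *If $\lambda^+>0$, all four PV problems for $\mathcal E_g$ are NP-hard.*

**Proof.** Put $r=R+1$, and take an RX3C instance with $k\ge r$.

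*The construction.* There is one voter for each subset, one *anchor* voter, $2r+1$ *loyal* voters, and $N$ *filler* voters. Let $n$ be the total number of voters, and put $f=n-N+r$, which does not depend on $N$. Since $\lambda^+>0$, we can choose $N=O(k)$ such that
$$g(n-2f)-g(2f-n)>2^r\Lambda f.\tag{4}$$

The *leaders* are $p$, $c$, a candidate $h$, the elements $e\in B$, and a candidate $t_X$ for each set $X$ of exactly $r$ voters. Their number $m$ is polynomial in $k$. Give them distinct indices from 1 to $m$, with the candidates $t_X$ first and with $c$ last.

Let $Z=n(k+2)+1$. Each voter $v$ assigns a *level* to each leader as follows.

| Voter $v$ | $p$ | $c$ | $h$ | $e\in B$ | $t_X$, $v\in X$ | $t_X$, $v\notin X$ |
|---|---|---|---|---|---|---|
| subset $S$ | $-1$ | $0$ | $1$ | $-1$ if $e\in S$, else $0$ | $1$ | $-k-2$ |
| anchor | $-1$ | $0$ | $-k-1$ | $0$ | $1$ | $-k-2$ |
| filler | $-1$ | $0$ | $-2$ | $-2$ | $Z$ | $-k-2$ |
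| loyal | $Z$ | $0$ | $0$ | $0$ | $Z$ | $-k-2$ |

Put
$$w_v(\ell)=nm\cdot\mathrm{level}_v(\ell)-\mathrm{index}(\ell),\qquad W=nm\Lambda+1.$$
Voter $v$ ranks the leaders in decreasing order of $w_v$. Between consecutive leaders $\ell>\ell'$, voter $v$ inserts $W\,(w_v(\ell)-w_v(\ell'))$ dummy candidates that belong to $v$. The dummies that belong to other voters follow the last leader.

We use the following observation. If all $n'$ voters of a part rank $u$ above $u'$, then $u$ has at least as large a margin as $u'$ against every third candidate. Hence
$$\mathit{score}(u)-\mathit{score}(u')\ge g(n')-g(-n').\tag{5}$$
In every vote, each dummy is ranked below the first leader of the voter it belongs to. So no dummy wins a part with $g(n')>g(-n')$.

*Large parts.* Call a part $V'$ *large* if it has $n'>r$ voters. A leader gets $g(n')$ points from each dummy, with one exception. If the dummy's voter is in $V'$ and ranks the dummy above that leader, then the leader gets $g(n'-2)=g(n')-\lambda^+$.

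So, up to a common constant, the score of a leader $\ell$ is $\lambda^+W\sum_{v\in V'}w_v(\ell)$ plus its points from other leaders. Those points differ between leaders by less than $W$. It follows that a large part has a unique winner. This is the leader with the greatest total level, with ties resolved in favor of the smaller index.

Suppose a part contains at least $r+1$ loyal voters. Then it is large, and $p$ has total level at least $(r+1)Z-n>rZ$. No other leader has total level above $rZ$. So $p$ is the unique winner. In particular, $p$ uniquely wins the full election, and at least one part of every partition.

Candidate $c$ wins a large part exactly when every other leader has negative total level there. This imposes three conditions.

- The part contains no filler or loyal voter $v$. Otherwise any $t_X$ with $v\in X$ has total level at least $Z-n(k+2)>0$.
- The part contains the anchor and at most $k$ subset voters, because of $h$.
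- These subsets cover $B$, because of the candidates $e$.

Thus $c$ wins a large part only if there is an exact cover.

Conversely, the anchor and the voters of an exact cover form a large part. There $p$, $h$, and all $e\in B$ have negative total level. Each $t_X$ has total level at most $r-(k+2)<0$, since $X$ omits one of these $k+1$ voters. So $c$ uniquely wins this part, and $p$ uniquely wins its complement. Only the $2r+1\le f$ loyal voters prefer $p$ to $c$, so by (4) candidate $c$ uniquely wins the final round. This proves the first half of $(*)$.

*Small parts.* Consider a part $V'$ with $n'\le r$ voters. If $g(n')=g(-n')$, then all candidates tie.

Otherwise, choose $X\supseteq V'$. Every voter in $V'$ ranks $t_X$ above $p$, $c$, $h$, and all $e\in B$. By (5), every winner has the form $t_Y$. If $Y\cap V'=Y'\cap V'$, then all voters in $V'$ order $t_Y$ and $t_{Y'}$ in the same way, so at most one of the two wins. Hence there are at most $2^r$ winners.

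*The final round when there is no cover.* In every partition, $p$ uniquely wins one part. If the other part promotes all candidates, the final round is the full election, which $p$ uniquely wins.

In all other cases the final round contains $p$ and at most $2^r$ other leaders, none of whom is $c$. Each such leader $\ell$ is ranked above $p$ by at most $r$ fillers, and so by at most $f$ voters. Therefore $\mathrm{vs}(p,\ell)\ge n-2f$. Also, $\mathrm{vs}(\ell,\ell')\le\mathrm{vs}(p,\ell')+2f$ for every third finalist $\ell'$. By (4),
$$\mathit{score}(p)-\mathit{score}(\ell)\ge g(n-2f)-g(2f-n)-2^r\Lambda f>0.$$
So $p$ is the unique final winner, which proves the second half of $(*)$. ∎

This completes the proof of Theorem 4.1.

## 5 Conclusions

For piecewise-linear pairwise scoring rules in the nonunique-winner model, the complexity of bribery and of every standard control problem is determined by two properties of the point function: whether it is linear and whether it is two-valued. The pattern that [FHHR08] found for Copeland$^\alpha$ with $0<\alpha<1$ is shared by every rule with neither property.

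Microbribery separates the rules further. It is easy whenever worse defeats keep costing more points. For bounded point functions it is hard outside the two classes of Lemma 3.7. Unless P = NP, the tie values 0 and 1 are therefore the only rational ones for which constructive Copeland microbribery is tractable.

Three questions remain.

1. We have not classified constructive microbribery when $g$ is bounded below, is unbounded above, and has $g(1)>\min g$. The argument of Lemma 3.6 fails there, because all victories of the distinguished candidate may already be unanimous.
2. We do not claim the full classification for the unique-winner model. Our own reductions in Sections 3.1 and 4.2 work there unchanged, but destructive partition of candidates under TP is known to depend on the winner model even for Borda [NR21].
3. It would be interesting to know how much of Table 1 survives for point functions that are not piecewise linear, or that depend on the number of voters.
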